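# Linear and nonlinear finite approximation of an operator between Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a compact linear operator from $L_p$ to $L_q$. A finite scheme of size $n$ approximates $Su$ by reading $n$ fixed linear functionals of $u$ and returning a combination of $n$ fixed functions. The coefficients may depend on the data in any way. In Hilbert spaces a linear dependence is known to give the smallest worst-case error on the unit ball.

We determine all pairs $(p,q)$ for which nonlinear schemes can converge faster, by a power of $n$, than every linear scheme. This happens for some $S$ exactly when $p\notin\{1,2\}$, $q\notin\{2,\infty\}$, and the inequalities $q<2<p$ do not both hold. For all other pairs linear schemes are optimal up to a constant factor, except that for $(p,q)=(\infty,1)$ we obtain a factor of order $\sqrt{\log n}$.

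In particular, the approximation numbers of an operator on $L_p$, where $1<p<\infty$ and $p\ne2$, can exceed both its Gelfand numbers and its Kolmogorov numbers by a power of $n$.

## 1. Introduction

Let $S$ be a linear operator from a Banach space $B$ to a Banach space $\Sigma$, such as the solution operator of a differential equation. A numerical method for computing $Su$ is finite at both ends. It sees only finitely many linear data $Nu$, and it produces finitely many coefficients, which an interpolation operator $M$ converts into an element of $\Sigma$. The approximation is therefore $M\Phi(Nu)$, where $\Phi$ is a map between Euclidean spaces. This is the setting of Weinberger [18, 19].

Two numbers limit the accuracy of such a method on the unit ball of $B$:

$$\kappa=\sup\{\|Su\|:\|u\|\le1,\ Nu=0\},\qquad \kappa^*=\sup_{\|u\|\le1}\operatorname{dist}(Su,\operatorname{range}M).\tag{1.1}$$

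When $B$ and $\Sigma$ are Hilbert spaces, some linear $\Phi$ has error exactly $\max(\kappa,\kappa^*)$ [18]. No nonlinear $\Phi$ does better, as Micchelli and Rivlin showed [9]. The underlying completion problem was treated by Parrott [12] and by Davis, Kahan and Weinberger [4]. It is shown in [19] that the best approximation for each individual value of the data is usually nonlinear, but this nonlinearity does not lower the worst-case error.

We ask what remains of this principle when the data and the error are measured in Lebesgue norms. We allow the linear method to choose its own $N$ and $M$. The question is then whether the approximation numbers $a_n$, the Gelfand numbers $c_n$ and the Kolmogorov numbers $d_n$ satisfy

$$a_n(S)\le C\max\{c_n(S),d_n(S)\}.\tag{1.2}$$

Either term on the right can be much smaller than $a_n$, by the work of Kashin [7]. Their maximum behaves differently. Gluskin's estimates [6] give (1.2) for the identity maps between finite-dimensional $\ell_p$ spaces. The known rates for the classical Sobolev embeddings [17] and for embeddings of Schatten classes [14] follow the same pattern. In these examples, the advantage of a nonlinear method disappears once its output is confined to a fixed space of small dimension.

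Some hypothesis on the spaces is needed. By Enflo's theorem [5] there are compact operators which are not limits of operators of finite rank, and for these (1.2) fails. The Lebesgue spaces have the metric approximation property, so that obstruction is absent. The general comparisons between $s$-numbers (see [2] and, for a recent result, Ullrich [16]) lose powers of $n$ and do not decide the question.

We settle it, on the scale of powers of $n$, for all $p$ and $q$. The inequality (1.2) fails by a power of $n$ in each of the ranges

$$1<p<2<q<\infty;\qquad 2<p\le\infty,\ 2<q<\infty;\qquad 1<p<2,\ 1\le q<2.\tag{1.3}$$

It holds everywhere else, with a factor of order $\sqrt{\log n}$ at the single point $(\infty,1)$. Apart from that point, the positive cases follow quickly from known extension theorems. The new result is that there are no others. For instance, (1.2) holds with $C=1$ on the whole boundary of the first range in (1.3), and fails at every interior point.

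Section 2 contains the definitions and the results which we quote. The main theorem is stated in Section 3 and reduced to the construction of certain matrices. These are given explicitly in Sections 4 and 5. Section 6 contains an example with numerical exponents.

## 2. Formulation of the problem

All spaces are real, and $p'$ is the exponent conjugate to $p$. We write $\|T\|_{p\to q}$ for the norm of $T$ from $L_p$ to $L_q$. A *matrix* is an operator between function spaces on two finite sets, each carrying a positive measure.

A *scheme of size $n$* consists of bounded linear operators $N:B\to\mathbb R^n$ and $M:\mathbb R^n\to\Sigma$, and an arbitrary map $\Phi:\mathbb R^n\to\mathbb R^n$. The optimal error is

$$e_n(S)=\inf_{N,M,\Phi}\ \sup_{\|u\|\le1}\|Su-M\Phi(Nu)\|.$$

If $\Phi$ is required to be linear, the infimum becomes

$$a_n(S)=\inf\{\|S-L\|:\operatorname{rank}L\le n\}.$$

The Gelfand number $c_n(S)$ is the infimum of $\kappa$ over $N$. The Kolmogorov number $d_n(S)$ is the infimum of $\kappa^*$ over $M$. For $n=0$ all these numbers equal $\|S\|$.

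**LEMMA 2.1** *We have $\max(c_n,d_n)\le e_n\le 2c_n+d_n$.*

Proof. If $Nu=0$, then $u$ and $-u$ produce the same output, so the error of a scheme is at least $\kappa$. It is at least $\kappa^*$ because the output lies in the range of $M$.

Conversely, for each value $\nu$ which $N$ takes on the unit ball, choose $u_\nu$ in the ball with $Nu_\nu=\nu$. Let $M\Phi(\nu)$ be a point of the range of $M$ nearest to $Su_\nu$. If $\|u\|\le1$ and $Nu=\nu$, then $\|Su-Su_\nu\|\le2\kappa$. The error is therefore at most $2\kappa+\kappa^*$. ∎

The numbers $c_n$ and $d_n$ are subadditive. For example, $c_{n+m}(S+S')\le c_n(S)+c_m(S')$. For compact $S$ one has [2, Chapter 2]

$$a_n(S^*)=a_n(S),\qquad c_n(S^*)=d_n(S),\qquad d_n(S^*)=c_n(S).\tag{2.1}$$

Besides the Riesz–Thorin and Khintchine inequalities, we use four published results.

**(A)** (Maurey [8].) Let $X$ have type 2 and $Y$ cotype 2. Every operator from a subspace of $X$ into $Y$ extends to $X$, with its norm multiplied by at most a constant depending on $X$ and $Y$. This applies when $X$ is an $L_p$ space with $2\le p<\infty$ and $Y$ is an $L_q$ space with $1\le q\le2$.

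**(B)** (Pajor and Tomczak-Jaegermann [11].) Let $T$ map a finite-dimensional Hilbert space into a Banach space, and let $g$ be a standard Gaussian vector in its domain. Then, with an absolute constant $C$,
$$c_n(T^*)\le C(n+1)^{-1/2}\,(\mathbb E\|Tg\|^2)^{1/2}.$$

**(C)** (The little Grothendieck theorem; see [13, Chapter 5].) Let $R$ be a matrix acting on functions on a finite probability space. There is a function $w\ge0$ with $\int w=1$ such that, for all $f$,
$$\|Rf\|_2^2\le\frac\pi2\|R\|_{\infty\to2}^2\int f^2w.$$

**(D)** (Rosenthal [15].) For $1<s<\infty$ there is a constant $K_s$ such that independent nonnegative random variables $Z_i$ satisfy
$$\Big\|\sum Z_i\Big\|_s\le K_s\Big(\sum\mathbb EZ_i+\big(\sum\mathbb EZ_i^s\big)^{1/s}\Big).$$

Our upper bounds for nonlinear schemes come from the next lemma. For a matrix $T$ put $\sigma_T=(\sum_e(Te)^2)^{1/2}$, where $e$ runs through an orthonormal basis of $L_2$.

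**LEMMA 2.2** *Let $T$ be a matrix. If $2\le s<\infty$, then*

$$d_n(T:L_2\to L_s)\le C_s(n+1)^{-1/2}\|\sigma_T\|_s.\tag{2.2}$$

*If $2<q<t<\infty$ and $1/q=\theta/2+(1-\theta)/t$, then*

$$c_n(T:L_p\to L_q)\le\|T\|_{p\to t}^{1-\theta}\ c_n(T:L_p\to L_2)^\theta.\tag{2.3}$$

Proof. At each point, $Tg$ is a Gaussian variable with standard deviation $\sigma_T$. Hence $\mathbb E\|Tg\|_s^s$ is a constant times $\|\sigma_T\|_s^s$, and (2.2) follows from (B) and (2.1). For (2.3), apply Hölder's inequality $\|Tf\|_q\le\|Tf\|_t^{1-\theta}\|Tf\|_2^\theta$ on the null space of $N$. ∎

## 3. The main theorem

In the following statement $L_p$ means $L_p(0,1)$.

**THEOREM 3.1** *Let $1\le p,q\le\infty$.*

*(a) Suppose that $p\in\{1,2\}$, or $q\in\{2,\infty\}$, or $q\le2\le p$. If $(p,q)\ne(\infty,1)$, there is a constant $C=C(p,q)$ such that, for every compact $S:L_p\to L_q$ and every $n$,*
$$a_n(S)\le C\max\{c_n(S),d_n(S)\}\le Ce_n(S).$$
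*If $(p,q)=(\infty,1)$, the same holds with $C\sqrt{\log(n+2)}$ in place of $C$.*

*(b) For every other pair, that is, in the ranges (1.3), there are a compact operator $S:L_p\to L_q$, exponents $0<\beta<\alpha$, and constants $c,C>0$ such that*
$$e_n(S)\le Cn^{-\alpha}\quad\text{and}\quad a_n(S)\ge cn^{-\beta}\qquad\text{for all }n\ge1.$$

Thus in case (b) a nonlinear scheme reaches accuracy $\varepsilon$ with size $O(\varepsilon^{-1/\alpha})$. Every linear scheme needs size at least of order $\varepsilon^{-1/\beta}$.

We call a sequence of matrices $T_j:L_p\to L_q$, $j\ge j_0\ge1$, *separating* if there are constants $\alpha,c,C>0$ and $1<\mu<\lambda$ such that

$$\max\{c_n(T_j),d_n(T_j)\}\le C\Big(\frac{\mu^j}{n+1}\Big)^{\alpha}\quad\text{for all }n\ge0,\tag{3.1}$$

$$a_n(T_j)\ge c\quad\text{for }n<c\lambda^j.\tag{3.2}$$

By (2.1), the adjoints of a separating sequence for $(p,q)$ form one for $(q',p')$. Theorems 4.1 and 5.1 below give separating sequences in the first two ranges of (1.3). The third range is dual to the second.

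Proof of (b). Let $T_j$ be separating, and choose $\omega$ with $\mu<\omega<\lambda$. Take disjoint subintervals of $(0,1)$, one for each $j$. Identify the domain and the target of $T_j$ isometrically with spaces of step functions on the $j$th interval. Averaging over the steps gives projections of norm one onto these spaces. Let $P_j$ be the projection onto the domain of $T_j$, and put

$$S=\sum_j\omega^{-\alpha j}\,T_jP_j.$$

By (3.1) with $n=0$, the series converges in norm. Hence $S$ is compact.

Let $\gamma=(\mu/\omega)^{1/2}$ and $n_j=\lfloor(1-\gamma)\gamma^jn\rfloor$. Then $\sum n_j\le n$. Subadditivity and (3.1) give

$$\max\{c_n(S),d_n(S)\}\le C\sum_j\Big(\frac{\gamma^{2j}}{(1-\gamma)\gamma^jn}\Big)^\alpha\le C'n^{-\alpha}.$$

Lemma 2.1 now yields the bound for $e_n(S)$.

Restricting $S$ to the domain of $T_j$ and projecting onto its target shows that $a_n(S)\ge\omega^{-\alpha j}a_n(T_j)$. Take the least $j\ge j_0$ with $n<c\lambda^j$. Then $\lambda^j$ is at most a constant times $n$. By (3.2), $a_n(S)\ge c'n^{-\beta}$, where $\beta=\alpha\log\omega/\log\lambda<\alpha$. ∎

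Proof of (a). If $\tilde S$ is an extension to $B$ of the restriction of $S$ to the null space of $N$, then $S-\tilde S$ has rank at most $n$. An extension of norm $\kappa$ exists when the domain is a Hilbert space or the target is $L_\infty$. One of norm at most $C\kappa$ exists under the hypotheses of (A). Hence $a_n\le Cc_n$ when $p=2$, when $q=\infty$, and when $q\le2\le p<\infty$.

The same argument for $S^*$, together with (2.1), gives $a_n\le Cd_n$ when $q=2$, when $p=1$, and when $p=\infty$ and $1<q\le2$. In the last case we use the fact that the dual of $L_\infty$ is an $L_1$ space.

There remains $(p,q)=(\infty,1)$. We adapt the truncation proof of Grothendieck's inequality. Related results of Kislyakov and Pisier on quotients of $L_1$ are in [13, Chapter 6].

Let $F\subset L_1$ be the range of $M$, and let $F^\perp\subset L_\infty$ be its annihilator. Then
$$|\langle Sx,y\rangle|\le\kappa^*\|x\|_\infty\|y\|_\infty\qquad(y\in F^\perp).$$
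Let $X\subset L_\infty$ be the space of functions which are constant on the cells of a finite measurable partition. Define

$$\Gamma=\sup\Big\{\sum_i\langle Sx_i,y_i\rangle:\ x_i\in X,\ y_i\in F^\perp,\ \sum x_i^2\le1,\ \sum y_i^2\le1\Big\}.$$

Here the families are finite and the inequalities are pointwise. By Schwarz's inequality, $\Gamma$ is at most the sum of $\|S1_E\|_1$ over the cells $E$, so it is finite. If $x\in X$ and $y\in F^\perp$ are random elements on a finite probability space, with $\mathbb Ex^2\le s_1^2$ and $\mathbb Ey^2\le s_2^2$ pointwise, then $\mathbb E\langle Sx,y\rangle\le\Gamma s_1s_2$.

Take a family as in the definition of $\Gamma$. Put $x=\sum\varepsilon_ix_i$ and $y=\sum\varepsilon_iy_i$, where the $\varepsilon_i$ are independent random signs. Write $x=x'+x''$ and $y=y'+y''$, with $x'=x1_{\{|x|\le\tau_0\}}$ and $y'=y1_{\{|y|\le\tau\}}$. Sums of random signs have subgaussian tails. We can therefore choose an absolute constant $\tau_0$, and $\tau\le C\sqrt{\log(n+2)}$, so that pointwise

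$$\mathbb E(x'')^2\le\tfrac1{16},\qquad\mathbb E(y'')^2\le\eta^2,\qquad\text{where }\eta=\frac1{4(n+1)}.$$

By Auerbach's lemma and the Hahn–Banach theorem, $F$ has a basis of unit vectors $f_l$ with biorthogonal unit vectors $\phi_l\in L_\infty$. The map $Qy=y-\sum_l\langle f_l,y\rangle\phi_l$ is a projection onto $F^\perp$. Minkowski's inequality gives $\mathbb E\langle f_l,y''\rangle^2\le\eta^2$, and hence
$$\mathbb E\|y''-Qy''\|_\infty^2\le n^2\eta^2.$$
It follows that $\mathbb E(Qy'')^2\le\frac1{16}$ pointwise. Since $Qy=y$, we have $Qy'=y'+(y''-Qy'')$, and so $\mathbb E\|Qy'\|_\infty\le\tau+1$. Consequently

$$\sum_i\langle Sx_i,y_i\rangle=\mathbb E\langle Sx'',y\rangle+\mathbb E\langle Sx',Qy''\rangle+\mathbb E\langle Sx',Qy'\rangle\le\frac\Gamma4+\frac\Gamma4+\kappa^*\tau_0(\tau+1).$$

Thus $\Gamma\le2\kappa^*\tau_0(\tau+1)$.

By duality, the distance from $S|_X$ to the operators from $X$ into $F$ is the supremum of $\sum\langle Sx_i,y_i\rangle$ over the tensors $\sum x_i\otimes y_i\in X\otimes L_\infty$ which lie in $X\otimes F^\perp$ and satisfy $\sum\|x_i\|_\infty^2\le1$ and $\sum\|y_i\|_\infty^2\le1$. An orthogonal change of the index $i$ preserves the tensor and the pointwise sums of squares. We use it to make the nonzero $x_i$ linearly independent, and we discard the other terms. Then all $y_i$ lie in $F^\perp$. The distance is therefore at most $\Gamma$.

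We obtain operators $\Lambda_X:X\to F$ with $\|S|_X-\Lambda_X\|\le2\kappa^*\tau_0(\tau+1)$. They are uniformly bounded and $F$ is finite-dimensional. A pointwise cluster point along refining partitions gives an operator $\Lambda:L_\infty\to F$ with the same bound. Hence $a_n(S)\le C\sqrt{\log(n+2)}\,d_n(S)$. ∎

## 4. Exponents on opposite sides of 2

The matrices of this section are signed sums of averages along the lines of a finite plane.

**THEOREM 4.1** *A separating sequence exists whenever $1<p<2<q<\infty$.*

By duality we may assume that $q\ge p'$. Since $p'>2$, we can choose $\delta$ with

$$2/q<\delta<p'/q\le1.\tag{4.1}$$

Let $\mathbb F$ be the field with $k=2^j$ elements, and give $\mathbb F^2$ counting measure. Let $m$ be the largest even integer not exceeding $k^\delta$. We take $j$ so large that $m\ge k^\delta/2$. Choose $m$ distinct directions in $\mathbb F^2$, and signs $\epsilon_1,\dots,\epsilon_m$ with sum zero. Let $E_i$ be the operator of averaging along the lines with the $i$th direction, and put

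$$T=\sum_{i=1}^m\epsilon_iE_i.$$

Let $E_0$ be the average over the whole plane. Then $E_iE_l=E_0$ for $i\ne l$. So the operators $E_i-E_0$ are mutually orthogonal projections of rank $k-1$, and $T=\sum\epsilon_i(E_i-E_0)$. Thus $T$ is symmetric, and $T^2$ is an orthogonal projection of rank $m(k-1)$.

The diagonal entries of $T$ vanish. Each row has $m(k-1)$ nonzero entries, all of modulus $1/k$. Hence

$$\|T\|_{2\to2}=1,\qquad\|T\|_{1\to\infty}=1/k,\qquad\sigma_T\le(m/k)^{1/2}.\tag{4.2}$$

**LEMMA 4.2** *If $1<r<2<t<\infty$ and $\delta\le\min(r'/t,\ t/r')$, then*
$$\|T\|_{r\to t}\le\sqrt2\,k^{1/t-1/r}.$$

Proof. Since $T$ is symmetric, we may assume that $t\ge r'$. Put $s=2t/r'$. Then $s\ge2$ and $m\le k^{2/s}$.

We use the Stein–Tomas argument, as in [10]. The matrix $T^2-(m/k)I$ has norm at most 1 on $L_2$. Its entries are $-m/k^2$ or $1/k-m/k^2$, so they have modulus at most $1/k$. Interpolation gives

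$$\|T\|_{2\to s}^2=\|T^2\|_{s'\to s}\le k^{2/s-1}+m/k\le2k^{2/s-1}.$$

Now interpolate between this bound, with weight $2/r'$, and $\|T\|_{1\to\infty}=1/k$. ∎

Proof of Theorem 4.1. By (2.1), (2.2) and (4.2),

$$c_n(T:L_p\to L_2)=d_n(T:L_2\to L_{p'})\le\frac{Ck^{2/p'}(m/k)^{1/2}}{\sqrt{n+1}}=Ck^{1/2-1/p}\Big(\frac{mk^{2/p'}}{n+1}\Big)^{1/2}.$$

By (4.1), Lemma 4.2 applies with $r=p$ and some $t>q$. It follows from (2.3) that, for some $\theta>0$,

$$c_n(T:L_p\to L_q)\le Ck^{1/q-1/p}\Big(\frac{mk^{2/p'}}{n+1}\Big)^{\theta/2}.\tag{4.3}$$

Lemma 4.2 also applies with $r=q'$ and some $t>p'$. The same reasoning gives, for some $\tilde\theta>0$,

$$d_n(T:L_p\to L_q)=c_n(T:L_{q'}\to L_{p'})\le Ck^{1/q-1/p}\Big(\frac{mk^{2/q}}{n+1}\Big)^{\tilde\theta/2}.$$

Put $T_j=k^{1/p-1/q}T$. By Lemma 4.2, $\|T_j\|_{p\to q}\le\sqrt2$. These three bounds imply (3.1), with $\alpha=\frac12\min(\theta,\tilde\theta)$ and $\mu=2^{\delta+2/p'}$.

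We turn to the lower bound. The matrix $T$ is a sum of $mk$ terms $\pm k^{-1}1_\ell\otimes1_\ell$, one for each line $\ell$ in the chosen directions. Therefore every matrix $R$ satisfies

$$|\operatorname{tr}(RT)|\le mk\cdot k^{1/p-1/q}\|R\|_{p\to q}.\tag{4.4}$$

Suppose that $L$ has rank at most $n$ and that $\|T-L\|_{p\to q}\le\frac14k^{1/q-1/p}$. Then $\|L\|_{p\to q}\le2k^{1/q-1/p}$. Each of the $k^2$ rows of $L$ has $\ell_{p'}$ norm at most $\|L\|_{p\to q}$. By Hölder's inequality, the Hilbert–Schmidt norm of $L$ satisfies

$$\|L\|_{HS}\le k^{2/p}\|L\|_{p\to q}\le2k^{1/p+1/q}.$$

Since $\|T\|_{2\to2}=1$, we have $|\operatorname{tr}(LT)|\le\sqrt n\,\|L\|_{HS}$. Taking $R=T-L$ in (4.4), we find that

$$\tfrac12mk\le\operatorname{tr}T^2\le\tfrac14mk+2\sqrt n\,k^{1/p+1/q}.$$

Hence

$$n\ge\tfrac1{64}\,m^2k^{2/p'-2/q}.\tag{4.5}$$

This gives (3.2) with $\lambda=2^{2\delta+2/p'-2/q}$. Finally, $\lambda>\mu$ because $\delta>2/q$. ∎

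## 5. Exponents on the same side of 2

Here a different construction is needed. We produce one matrix whose behavior on a large set of frequencies is tied to its behavior on a much smaller set, and then take tensor powers. The comparison of two traces in Lemma 5.3 is in the spirit of Enflo [5] and Davie [3]. They work in specially constructed subspaces, whereas here the comparison takes place in the Lebesgue spaces themselves.

**THEOREM 5.1** *A separating sequence exists whenever $2<p\le\infty$ and $2<q<\infty$.*

All finite sets in this section carry the uniform probability measure. Put

$$r=\min(p,q),\qquad t=qr/2,$$

so that $2<r\le q<t$.

Let $G=\{0,1\}^{2m}$, with addition modulo 2, and let $v=|G|$. The characters of $G$ are $\chi_\zeta(x)=(-1)^{\zeta\cdot x}$. Define

$$h(\zeta)=-(-1)^{\zeta_1\zeta_2+\zeta_3\zeta_4+\dots+\zeta_{2m-1}\zeta_{2m}},\qquad H=\sum_{\zeta\in G}h(\zeta)\chi_\zeta.$$

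Summing over one pair of coordinates at a time shows that $|H|=\sqrt v$ everywhere and that $H(0)=-\sqrt v$. The set $A=\{\zeta:h(\zeta)=1\}$ therefore has $b=(v-\sqrt v)/2$ elements. Let

$$k=\lfloor v^{q/2-1}\rfloor,\qquad\rho=vb^{k-1}.\tag{5.1}$$

We take $m$ so large that $k\ge2$. Its value will be fixed at the end.

Our matrix acts on functions of $y=(y_1,\dots,y_k)\in G^k$. The characters of $G^k$ are denoted by $\chi_\xi$, $\xi\in G^k$. We write $\xi^i$ and $y^i$ for $\xi$ and $y$ with the $i$th entry deleted. The target is the space of functions on

$$\Omega=\{1,\dots,k\}\times G\times\{-1,1\}^{A^{k-1}}.$$

A point of $\Omega$ is a triple $(l,x,\varepsilon)$, where $\varepsilon=(\varepsilon_\eta)$ is a family of signs indexed by $\eta\in A^{k-1}$.

Call a pair $(i,\xi)$ *admissible* if $\xi^i\in A^{k-1}$. For such a pair let

$$\psi_{i,\xi}(l,x,\varepsilon)=k\,1_{\{l=i\}}\,\chi_{\xi_i}(x)\,\varepsilon_{\xi^i}.$$

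These functions are orthogonal, and each has $L_2$ norm $\sqrt k$. Define

$$Uf=\frac1k\sum_{(i,\xi)\text{ admissible}}\langle f,\chi_\xi\rangle\,\psi_{i,\xi}.$$

Each $\xi$ occurs in at most $k$ admissible pairs, and each $i$ occurs in exactly $\rho$. Hence

$$\|U\|_{2\to2}\le1,\qquad\sigma_U\equiv\sqrt\rho,\qquad U^*\psi_{i,\xi}=\chi_\xi.\tag{5.2}$$

**LEMMA 5.2** *There is a constant $C_1\ge1$, depending only on $p$ and $q$, such that $\|U\|_{r\to t}\le C_1$.*

Proof. Let $\|f\|_r=1$. Put $s=r/2>1$, $g=f^2$, and $g_i=\mathbb E[g\mid y_i]$. The $g_i$ are independent, and $\|g_i\|_s\le\|g\|_s=1$. Each value of $y_i$ has probability $1/v$, so $g_i\le v^{1/s}$.

For fixed $i$ and $x$ we have

$$Uf(i,x,\varepsilon)=\sum_{\eta\in A^{k-1}}\varepsilon_\eta\,\mathbb E\big[f(y)\chi_\eta(y^i)\mid y_i=x\big].$$

By Bessel's inequality, the squares of the coefficients have sum at most $g_i(x)$. Khintchine's inequality gives

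$$\|Uf\|_t^t\le\frac Ck\sum_i\mathbb Eg_i^{t/2}.\tag{5.3}$$

Let $K=2K_{s'}$, with $K_{s'}$ as in (D), and put

$$Z_i=g_i^{s-1}1_{\{g_i>K\}},\qquad W=\sum_i\mathbb E\,g_i^s1_{\{g_i>K\}}.$$

Then $\sum\mathbb EZ_i\le W/K$ and $\sum\mathbb EZ_i^{s'}=W$. Since $Z_i$ depends only on $y_i$, Hölder's inequality and (D) give

$$W=\mathbb E\Big[g\sum Z_i\Big]\le\Big\|\sum Z_i\Big\|_{s'}\le\frac W2+\frac K2W^{1/s'}.$$

Thus $W\le K^s$. Since $t/2=sq/2$ and $g_i^s\le v$, it follows that

$$\frac1k\sum_i\mathbb Eg_i^{t/2}\le K^{t/2}+\frac{v^{q/2-1}}kW\le K^{t/2}+2K^s.$$

Together with (5.3), this proves the lemma. ∎

Let $\Xi$ be the set of admissible pairs with $\xi_i\notin A$. In such a pair $\xi$ determines $i$, so the corresponding characters $\chi_\xi$ are distinct. Also

$$|\Xi|=k(v-b)b^{k-1}\ge k\rho/2.\tag{5.4}$$

**LEMMA 5.3** *The tensor*
$$Z=\frac1{|\Xi|}\sum_{(i,\xi)\in\Xi}\chi_\xi\otimes\psi_{i,\xi}$$
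*has a representation $Z=\sum_\nu f_\nu\otimes\phi_\nu$ with $\sum_\nu\|f_\nu\|_\infty\|\phi_\nu\|_{q'}\le3$.*

Proof. The indicator of the complement of $A$ is $1_A-h$. Therefore

$$|\Xi|\,Z=\sum_{\xi\in A^k}\chi_\xi\otimes\sum_{i=1}^k\psi_{i,\xi}\ -\sum_{(i,\xi)\text{ admissible}}h(\xi_i)\,\chi_\xi\otimes\psi_{i,\xi}.$$

In the first sum, $\sum_i\psi_{i,\xi}$ has modulus $k$ everywhere. This sum contributes $kb^k$ to the total of the products of norms.

In the second sum, fix $i$ and $\eta=\xi^i$, and sum over $\xi_i\in G$. The result is

$$\sum_{z\in G}\big[H(y_i+z)\,\chi_\eta(y^i)\big]\otimes\big[k\,1_{\{l=i,\ x=z\}}\,\varepsilon_\eta\big].$$

The first factor has modulus $\sqrt v$. The second has $L_{q'}$ norm $k(kv)^{-1/q'}$. The $v$ terms together contribute $\sqrt v\,(kv)^{1/q}$, which is at most $v$ by (5.1). There are $kb^{k-1}$ choices of $(i,\eta)$.

After division by $|\Xi|$, the total is at most $(b+v)/(v-b)\le3$. ∎

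Proof of Theorem 5.1. Let $T=U^{\otimes j}$. Since $r\le t$, Minkowski's integral inequality shows that the norm from $L_r$ to $L_t$ is submultiplicative under tensor products (see [1]). By (5.2) and Lemma 5.2,

$$\|T\|_{p\to q}\le\|T\|_{p\to t}\le\|T\|_{r\to t}\le C_1^j,\qquad\|T\|_{2\to2}\le1,\qquad\sigma_T\equiv\rho^{j/2}.$$

The squares of the singular values of $T$ have sum $\rho^j$. The unit ball of $L_p$ lies in that of $L_2$, so

$$c_n(T:L_p\to L_2)\le\Big(\frac{\rho^j}{n+1}\Big)^{1/2},\qquad d_n(T:L_p\to L_q)\le C\Big(\frac{\rho^j}{n+1}\Big)^{1/2}.$$

The second bound comes from (2.2). Let $\theta$ be as in (2.3), and put $\alpha=\theta/2$. This exponent depends only on $p$ and $q$. Apply (2.3) to the first bound, and combine the second with $d_n\le\|T\|_{p\to q}$. For $T:L_p\to L_q$ we obtain

$$\max\{c_n(T),d_n(T)\}\le C\,C_1^j\Big(\frac{\rho^j}{n+1}\Big)^\alpha.\tag{5.5}$$

We now bound $a_n(T)$ from below. For $I\in\Xi^j$, let $\chi_I$ and $\psi_I$ be the corresponding tensor products. Define

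$$\tau(R)=|\Xi|^{-j}\sum_{I\in\Xi^j}\langle R\chi_I,\psi_I\rangle.$$

The $j$th tensor power of the representation in Lemma 5.3 shows that

$$|\tau(R)|\le3^j\|R\|_{\infty\to q}.\tag{5.6}$$

The families $\chi_I$ and $k^{-j/2}\psi_I$ are orthonormal. A matrix of rank at most $n$ has trace norm at most $n$ times its operator norm. Hence, with $\lambda=\rho\sqrt k/2$, (5.4) gives

$$|\tau(R)|\le n\lambda^{-j}\|R\|_{2\to2}\qquad\text{if }\operatorname{rank}R\le n.\tag{5.7}$$

Suppose that $T=L+R$, where $L$ has rank at most $n$ and $\|R\|_{p\to q}\le\frac143^{-j}$. Then
$$\|R\|_{\infty\to2}\le\|R\|_{\infty\to q}\le\tfrac143^{-j}.$$
Let $w$ be the density which (C) provides for $R$. The set $E=\{w\le2\}$ has measure at least $\frac12$. Let $J$ be multiplication by $1_E$. By (C), $\|RJ\|_{2\to2}\le1$, and therefore $\|LJ\|_{2\to2}\le2$.

Since $T^*\psi_I=\chi_I$ and $|\chi_I|=1$, the number $\tau(TJ)$ equals the measure of $E$. From (5.6) and (5.7) we conclude that

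$$\tfrac12\le\tau(TJ)=\tau(RJ)+\tau(LJ)\le\tfrac14+2n\lambda^{-j}.$$

Thus $n\ge\lambda^j/8$.

The matrices $T_j=3^jU^{\otimes j}$ therefore satisfy (3.2). By (5.5), they satisfy (3.1) with $\mu=(3C_1)^{1/\alpha}\rho$. Neither $C_1$ nor $\alpha$ depends on $m$. We can therefore fix $m$ so large that $\sqrt k>2(3C_1)^{1/\alpha}$, and then $\mu<\lambda$. This proves Theorem 5.1 and completes the proof of Theorem 3.1. ∎

## 6. An example

**EXAMPLE 6.1** Let $p=4/3$ and $q=4$. In Section 4 take $k$ to be a power of 16 and $\delta=3/4$, so that $m=k^{3/4}$. Lemma 4.2 applies with $r=4/3$ and $t=16/3$, which gives $\theta=1/5$ in (4.3).

The symmetric matrix $S=\sqrt k\,T$, of order $k^2$, has norm at most $\sqrt2$ from $\ell_{4/3}$ to $\ell_4$. By (4.5), every linear scheme of size less than $k^{3/2}/64$ has error at least $\frac14$. Since $q=p'$, symmetry gives $c_n(S)=d_n(S)$. Then (4.3) and Lemma 2.1 show that

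$$e_n(S)\le C\big(k^{5/4}/n\big)^{1/10}\qquad(n\ge1).$$

A nonlinear scheme therefore attains any fixed accuracy with $O(k^{5/4})$ data and interpolating functions.

The exponents produced by our constructions are small, and we do not claim that they are the best possible. We also do not know whether the factor $\sqrt{\log(n+2)}$ is needed when $(p,q)=(\infty,1)$.
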